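\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\boldsymbol{\mathcal{A}}_\nu}
\newcommand{\W}{\boldsymbol{\mathcal{P}}_\nu}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sq}{\hfill$\square$}
\newcommand{\fin}{\hfill$\blacksquare$}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Exact Worst-Case Convergence Thresholds for\\ Quadratic Network Aggregative Games}
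\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study network aggregative games with quadratic costs, a common coupling matrix $C$ and private convex compact constraints. Known convergence guarantees on directed networks compare a lower bound $q$ on the curvature of the costs with the norm of the coupling. We show that the decisive quantity is a cyclic gain $\gamma$, which can be as small as half that norm: the Krasnoselskij iteration of optimal responses converges for all row-stochastic networks and all private data if and only if $q\ge\gamma$. For constraint sets in a fixed ball, the best worst-case regret of a deterministic distributed algorithm after $k$ rounds decays geometrically if $q>\gamma$, has order $k^{-2}$ if $q=\gamma$, and stays bounded away from zero if $q<\gamma$. In the last case, for any fixed rational parameters with $C$ not of the form $-bb^\top$, reaching a small constant regret is PPAD-hard. On symmetric networks, a discounted Mann iteration converges down to and including a second threshold, which is at most $\gamma$. If $C$ is non-symmetric and has rank at least two, this threshold is also exact, and PPAD-hardness holds below it.
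\end{abstract}

\section{Introduction}
In many large populations, each agent reacts to an average of the decisions taken in its neighborhood. Opinion formation and price-based scheduling of electric loads are two examples. Parise, Grammatico, Gentile and Lygeros \cite{PGGL} modeled such systems as \textit{Network Aggregative} (NA) \textit{games} with quadratic costs and private convex constraints. Building on \cite{GPCL}, they gave four sufficient conditions under which agents that repeatedly respond to local signals reach an equilibrium \cite[Theorem~3]{PGGL}; see also \cite{PGGL20}. Two of the conditions bound the norms of the coupling matrix and of the network. The other two require a symmetric network and a symmetric, definite coupling.

Later work relaxed the assumptions on the network. Parise and Ozdaglar \cite{PO} gave conditions based on its spectral norm, infinity norm or least eigenvalue. Cenedese et al.\ \cite{CBKGC} treated strongly connected row-stochastic networks with proximal coupling, and Bayer, Kozics and Sz\H{o}ke \cite{BKS} treated directed networks with scalar strategies. Recently, Ghosh \cite{Gh} proved that continuous-time best responses converge in strictly monotone games with bilinear interactions, and that they can oscillate under mere monotonicity. On the negative side, computing equilibria is PPAD-hard in directed public goods and threshold games \cite{PP,DFHM}. Hajiaghayi and Mahdavi \cite{HM} found thresholds at which network Cournot games lose monotonicity and become PPAD-hard.

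These results leave open which coupling matrices guarantee convergence when the network and the private constraints are unknown. We answer this question for every coupling matrix on directed networks, and for every non-symmetric coupling of rank at least two on symmetric networks. Our thresholds are exact for these classes of networks; an individual game may of course converge below them. The contributions are the following.
\begin{itemize}
\item Section~\ref{s:mot} gives two examples, and Section~\ref{s:set} recalls the model and the known conditions.
\item Section~\ref{s:gain} introduces the cyclic gain of the coupling and compares it with classical matrix quantities.
\item Section~\ref{s:conv} contains the main result: convergence at and above the thresholds (Theorem~\ref{t:suf}) and failure below them (Theorem~\ref{t:nec}).
\item Section~\ref{s:lim} shows that the same thresholds limit other algorithms, in communication on directed networks (Theorem~\ref{t:loc}) and, apart from explicitly excluded couplings, in computation (Theorem~\ref{t:ppad}).
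\item Section~\ref{s:app} returns to the examples and to mean field control.
\end{itemize}
Section~\ref{s:end} lists open cases. Appendix~A states the two main external results that we use, and Appendix~B contains the proofs.

\subsection*{Notation}
For $Q\succ0$, $\|x\|_Q:=\sqrt{x^\top Qx}$ and $\mathbb S:=\{u\in\R^n\mid\|u\|_Q=1\}$. For $\z=[z^1;\dots;z^N]\in\R^{Nn}$, $\|\z\|_{\max}:=\max_i\|z^i\|_Q$. For a matrix $B$, $\|B\|$ is the spectral norm, $\|B\|_\infty$ the largest absolute row sum, $\rho(B)$ the spectral radius, and $r(B):=\max\{|\xi^*B\xi|\mid\xi\in\mathbb C^n,\|\xi\|=1\}$ the numerical radius. $P^\nu_{ij}$ is an entry of $P^\nu$, $\one$ is the vector of ones, and $\Proj_I$ is the projection onto an interval $I$.

\section{Non-symmetric couplings: Two motivating examples}\label{s:mot}
\subsection{Opinion dynamics with interdependent topics}
Agent $i$ holds opinions $x^i\in\X^i$ on $n$ topics and observes an average $\sigma^i$ of the opinions of its neighbors. As in \cite{PPTF}, a matrix $S$ describes how the topics depend on each other. With stubbornness $\vartheta_i\ge0$ and initial opinion $x^i_{(0)}$, the agent minimizes
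\begin{equation}\label{e:op}
\|x^i-S\sigma^i\|^2+\vartheta_i\|x^i-x^i_{(0)}\|^2 .
\end{equation}
The model of \cite{PGGL} has $S=I_n$. If one topic influences another but not conversely, $S$ is not symmetric.

\subsection{Demand response with lagged prices}
Load $i$ selects a consumption profile $x^i\in\X^i$ over $n$ periods. Prices react to the present and past values of the average demand $\bar\sigma$, so that the cost is
\begin{equation}\label{e:dr}
q_i\|x^i-\hat x^i\|^2+\sum_{t=1}^n\Big(p_0+\lambda\sum_{s\le t}a^{t-s}\bar\sigma_s\Big)x^i_t,\qquad \lambda>0,\quad 0\le a<1 .
\end{equation}
The model of \cite{PGGL} has $a=0$. Any lag makes the coupling triangular and non-symmetric.

\section{Game setting and previous work}\label{s:set}
\subsection{Constrained network aggregative games}
The following assumption is in force throughout.
\begin{assumption}[Game setting]
Agent $i\in\{1,\dots,N\}$ has a nonempty convex compact set $\X^i\subset\R^n$ and the cost
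\[
J^i(x,\sigma):=q_i\,x^\top Qx+2(C\sigma+c_i)^\top x,\qquad Q\succ0,\quad C\neq0,\quad q_i>0 .
\]
The matrix $P\in\R^{N\times N}$ is nonnegative and row stochastic. For a fixed integer $\nu\ge1$, agent $i$ observes $\sigma^i:=\sum_jP^\nu_{ij}x^j$. \sq
\end{assumption}

We regard $(Q,C,\nu)$ as fixed. For $q>0$, let $\G(q)$ be the class of games with arbitrary $N$, $P$, $\X^i$, $c_i$ and with $q_i\ge q$ for all $i$. Let $\G_{\rm sym}(q)$ be its subclass with $P=P^\top$. The optimal responses and the aggregation mapping are
\[
x^{i\star}(z):=\argmin_{x\in\X^i}J^i(x,z),\qquad \x^\star(\z):=[x^{1\star}(z^1);\dots;x^{N\star}(z^N)],\qquad \A(\z):=\W\x^\star(\z),
\]
where $\W:=P^\nu\otimes I_n$. The \textit{regret} of $\x\in\X:=\X^1\times\dots\times\X^N$ is
\[
\E(\x):=\max_i\Big(J^i(x^i,\sigma^i)-\min_{y\in\X^i}J^i(y,\sigma^i)\Big).
\]
The mapping $\A$ is bounded and Lipschitz, so it has a fixed point $\bar\z$ by Brouwer's theorem, and $\E(\x^\star(\bar\z))=0$. If $P^\nu$ has zero diagonal, $\E(\x)\le\varepsilon$ says exactly that $\x$ is an $\varepsilon$-Nash equilibrium. Otherwise, it refers to agents that take $\sigma^i$ as given.

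\subsection{Update rules and known conditions}
We consider iterations
\begin{equation}\label{e:it}
\z_{k+1}=\eta_{k+1}\big[(1-\alpha_k)\eta_k^{-1}\z_k+\alpha_k\A(\z_k)\big],\qquad \alpha_k,\eta_k\in(0,1],\quad\eta_k\to1 .
\end{equation}
Each step takes one optimal response per agent and $\nu$ communication rounds. For $\eta_k\equiv1$ we obtain the rules of \cite{PGGL}: Picard--Banach $\Phi^{\rm PB}$ ($\alpha_k\equiv1$), Krasnoselskij $\Phi^{\rm K}$ ($\alpha_k\equiv\alpha\in(0,1)$) and Mann $\Phi^{\rm M}$ ($\alpha_k<1$, $\alpha_k\to0$, $\sum_k\alpha_k=\infty$). In \cite{PGGL} some of the $\nu$ rounds may precede the optimization. By linearity, the signals to which the agents respond satisfy \eqref{e:it} for every such split. We also use the \textit{discounted Mann} rule
\[
\Phi^{\rm D}:\qquad \eta_k=1-\epsilon_k,\qquad\alpha_k=\epsilon_k^2,\qquad\epsilon_k:=\tfrac12(k+1)^{-1/5},
\]
whose parameters do not depend on the game.

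Let $B:=-Q^{-1/2}CQ^{-1/2}$ and $\beta:=\|B\|$. In this notation, \cite[Theorem~3]{PGGL} gives convergence of $\Phi^{\rm PB}$ for $q>\beta$ and of $\Phi^{\rm K}$ for $q\ge\beta$, provided that $\|P\|\le1$. For $P=P^\top$ and even $\nu$, it gives convergence of $\Phi^{\rm PB}$ if $-qQ\preccurlyeq C\prec0$ and of $\Phi^{\rm M}$ if $C\succ0$. For $q>\beta$, the infinity-norm condition of \cite{PO} dispenses with $\|P\|\le1$.

\section{On the cyclic gain of the coupling}\label{s:gain}
An agent constrained to a segment moves along one direction, and this same direction is what the next agent observes. The norm $\beta$ ignores this restriction, since it pairs the worst input with the worst output at every agent.

\begin{definition}[Thresholds]
The \textit{cyclic gain} is
\[
\gamma:=\sup\Big\{\Big(\prod_{j=1}^m|u_j^\top Cu_{j-1}|\Big)^{1/m}\ \Big|\ m\ge1,\ u_0,\dots,u_m\in\mathbb S,\ u_0=u_m\Big\}.
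\]
Moreover, $\gamma_{\rm o}:=\max_{u\in\mathbb S}|u^\top Cu|$ and $\gamma_{\rm e}:=\max\{0,\max_{u\in\mathbb S}(-u^\top Cu)\}$. We set $\gamma_\nu:=\gamma_{\rm o}$ for odd $\nu$ and $\gamma_\nu:=\gamma_{\rm e}$ for even $\nu$. \sq
\end{definition}

\begin{proposition}[Bounds on the cyclic gain]\label{p:gain}
\begin{enumerate}
\item $\max\{\gamma_{\rm o},\rho(B),\beta/2\}\le\gamma\le r(B)\le\beta$, and $\gamma<\beta$ if and only if $\rho(B)<\beta$. If $B$ has nonnegative entries, then $\gamma=\gamma_{\rm o}$.
\item We have $\gamma\le q$ whenever some $Z=Z^\top$ satisfies
\begin{equation}\label{e:lmi}
\begin{bmatrix}qQ+Z&-C\\-C^\top&qQ-Z\end{bmatrix}\succcurlyeq0 .
\end{equation}
\item Each of $\gamma=\beta/2$ and $\gamma<r(B)$ occurs for $n=2$. \sq
\end{enumerate}
\end{proposition}

The matrix condition of \cite{PGGL} is \eqref{e:lmi} with $Z=0$. The form with a free $Z$ is Ando's test for the numerical radius \cite{An}. By statement 3, even the numerical radius is conservative.

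\section{Iterative schemes and exact convergence conditions}\label{s:conv}
\begin{theorem}[Sufficiency]\label{t:suf}
Consider a game in $\G(q)$. In each of the following cases, \eqref{e:it} converges from every $\z_0\in\R^{Nn}$ to a fixed point $\bar\z$ of $\A$.
\begin{center}
\begin{tabular}{clcc}
&rule&cost&network\\\toprule
1.&$\Phi^{\rm PB}$&$q>\gamma$&any\\
2.&$\Phi^{\rm K}$, $\Phi^{\rm M}$&$q\ge\gamma$&any\\
3.&$\Phi^{\rm M}$&$q>\gamma_\nu$&$P=P^\top$\\
4.&$\Phi^{\rm D}$&$q\ge\gamma_\nu$&$P=P^\top$\\\bottomrule
\end{tabular}
\end{center}
The fixed point is unique in cases 1 and 3. With $R:=\|\z_0-\bar\z\|_{\max}$, cases 1 and 2 satisfy, respectively,
\[
\|\z_k-\bar\z\|_{\max}\le2R\,(\gamma/q)^k,\qquad
\|\z_k-\A(\z_k)\|_{\max}\le\frac{4R}{\sqrt{\pi\sum_{j<k}\alpha_j(1-\alpha_j)}} .
\]
\sq
\end{theorem}

Both bounds hold for each agent, with constants independent of $N$, $n$ and $P$. Cases 1 and 2 contain the first two cases of \cite[Theorem~3]{PGGL}. Case 3 contains the fourth, because $\gamma_{\rm e}=0$ whenever $C+C^\top\succcurlyeq0$. The games in the third case of that theorem fall under our case 2; for them, \cite{PGGL} shows in addition that $\Phi^{\rm PB}$ suffices.

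Cases 1 and 2 rest on an extremal norm, a device from the theory of the joint spectral radius \cite{RS,Ba}. Cases 3 and 4 concern monotone games and adapt classical tools, namely the regularized gap function \cite{Fu} and iterative Tikhonov regularization \cite{FP,KS}. Case 3 is a discrete-time counterpart of \cite[Theorem~4.4]{Gh}. The main new points are the threshold $\gamma$ and the converse results that follow.

\begin{theorem}[Necessity]\label{t:nec}
\begin{enumerate}
\item If $q<\gamma$, there are a game in $\G(q)$ on a directed ring and an initial vector from which no iteration \eqref{e:it} converges to a fixed point.
\item If $q<\gamma_\nu$, $C\ne C^\top$ and $\rank C\ge2$, there is a game in $\G_{\rm sym}(q)$ on which $\Phi^{\rm D}$ and every rule $\Phi^{\rm M}$ fail to converge to a fixed point, each from some initial vector. \sq
\end{enumerate}
\end{theorem}

Thus $\Phi^{\rm K}$ converges throughout $\G(q)$ if and only if $q\ge\gamma$. Since a ring has $\|P\|=1$, the assumption $\|P\|\le1$ does not lower this threshold. For non-symmetric $C$ of rank at least two, $\Phi^{\rm D}$ converges throughout $\G_{\rm sym}(q)$ if and only if $q\ge\gamma_\nu$.

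\section{On the limits of arbitrary algorithms}\label{s:lim}
\subsection{Communication}
We use the local model of distributed computing, applied to graphical games in \cite{HSCS}. In a deterministic algorithm with $k\nu$ rounds, agent $i$ outputs a point of $\X^i$. This point may depend on $i$, on $(Q,C,q,\nu,P)$ and on the data $(\X^j,c_j,q_j)$ of the agents within distance $k\nu$ of $i$, with edge directions ignored. Let $\E_k^\star$ be the infimum, over such algorithms, of the worst regret on games in $\G(q)$ whose sets $\X^i$ lie in the unit ball of $\|\cdot\|_Q$.

\begin{theorem}[Optimal rates]\label{t:loc}
Let $\kappa:=\gamma/q$. For all $k\ge0$,
\begin{align*}
\tfrac1{16}(1-\kappa)^2\kappa^{2k+2}&\le\E_k^\star/q\le16\,\kappa^{2k+2}&&\text{if }\kappa<1,\\
\tfrac1{16}(k+1)^{-2}&\le\E_k^\star/q\le256\,(k+4)^{-2}&&\text{if }\kappa=1,\\
\tfrac1{16}(1-1/\kappa)^2&\le\E_k^\star/q&&\text{if }\kappa>1 .
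\end{align*}
The upper bounds are achieved by iterations of the form \eqref{e:it}. \sq
\end{theorem}

At $\kappa=1$ we use Halpern's iteration and follow the analysis in \cite{SS}. Optimal Halpern iterations for general Lipschitz mappings are studied in \cite{BCL}.

\subsection{Computation}
\begin{theorem}[Hardness below the thresholds]\label{t:ppad}
Fix $\nu$ and rational $Q,C,q$ such that
\begin{enumerate}
\item[(a)] $q<\gamma$, and $C$ is not of the form $-bb^\top$ with $b\in\R^n$; or
\item[(b)] $q<\gamma_\nu$, $C\ne C^\top$ and $\rank C\ge2$.
\end{enumerate}
Then there is a constant $\varepsilon>0$ such that finding $\x\in\X$ with $\E(\x)\le\varepsilon$ is PPAD-hard for rational games in $\G(q)$ whose constraint sets are segments or points. One may require $P$ to be doubly stochastic in (a) and symmetric in (b). Except in (b) with even $\nu$, one may also require $P^\nu$ to have zero diagonal. \sq
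\end{theorem}

We encode circuits by threshold conditions, as in \cite{PP,DFHM}. Chains of relay agents are also used in \cite{HM} to obtain directed influence. In our chains, the directions of the segments cancel the reverse influence exactly.

The couplings $C=-bb^\top$ in (a) and $C=C^\top$ in (b) are excluded because they give games with strategic complements and potential games, respectively. Standard arguments apply to them for every $q>0$.

\begin{proposition}[Exceptional couplings]\label{p:exc}
\begin{enumerate}
\item Let $C=-bb^\top$, and let $b^\top z_0^i\le b^\top x$ for all $i$ and all $x\in\bigcup_j\X^j$. Then $\Phi^{\rm PB}$ converges to a fixed point. If all $z_0^i$ and $\X^i$ lie in a fixed ball, it reaches regret $\varepsilon\le1$ within $\mathcal O(N/\sqrt\varepsilon)$ steps.
\item If $C=C^\top$ and $P=P^\top$, the distance from the iterates of $\Phi^{\rm M}$ to the set of fixed points tends to zero. \sq
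\end{enumerate}
\end{proposition}

\section{Network applications}\label{s:app}
\subsection{Opinion dynamics with interdependent topics}
The cost \eqref{e:op} has $Q=I_n$, $B=S$ and $q_i=1+\vartheta_i$. Proposition~\ref{p:gain} and Theorem~\ref{t:suf} give the following.
\begin{corollary}
Let $S\neq0$ have nonnegative entries, $\nu=1$ and $P_{ii}=0$ for all $i$. If $1+\vartheta_i\ge\lambda_{\max}((S+S^\top)/2)$ for all $i$, the opinions generated by $\Phi^{\rm K}$ converge to a Nash equilibrium. If the inequalities are strict, so do the best response dynamics. \sq
\end{corollary}

For $S=\left[\begin{smallmatrix}1&0\\1&0\end{smallmatrix}\right]$ the condition is $\vartheta_i\ge(\sqrt2-1)/2$, half the stubbornness that $q\ge\beta$ requires.

\subsection{Demand response and mean field control}
Let $E_\nu:=P^\nu-\frac1N\one\one^\top$. A \textit{mean field $\varepsilon$-Nash equilibrium} is an $\varepsilon$-Nash equilibrium for the costs $J^i(x^i,\frac1N\sum_jx^j)$.
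\begin{corollary}\label{c:mf}
Suppose that $\|x\|_Q\le D$ on all $\X^i$ and that $q_i\ge q>\gamma_{\rm e}+\beta\|E_\nu\|$ for all $i$. Then the strategies generated by $\Phi^{\rm M}$ converge to a mean field $\varepsilon$-Nash equilibrium with
$\varepsilon=\beta^2D^2q^{-1}\big(\tfrac1N+\|E_\nu\|_\infty\big)^2$. \sq
\end{corollary}

The corresponding estimate in \cite{PGGL} is $\mathcal O(1/N+\|E_\nu\|_\infty)$. For \eqref{e:dr} we have $2(C+C^\top)=\lambda(I_n+[a^{|t-s|}]_{t,s})\succ0$, hence $\gamma_{\rm e}=0$. Every primitive doubly stochastic $P$ has $E_\nu\to0$. On such a network, symmetric or not, the corollary therefore applies to every $q>0$ once $\nu$ is large.

\section{Conclusion and Outlook}\label{s:end}
For quadratic NA games with a common coupling, the cyclic gain is the exact threshold for convergence of the Krasnoselskij iteration over all networks and constraints. On symmetric networks, $\gamma_\nu$ plays this role for the discounted Mann iteration when $C$ is non-symmetric and has rank at least two. We have not classified non-symmetric couplings of rank one on symmetric networks with $q<\gamma_\nu$, nor the behavior of $\Phi^{\rm PB}$ at $q=\gamma$.

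\section*{Appendix A}
\begin{lemma}[{\cite{CSV}}]\label{l:csv}
Let $T$ be a nonexpansive self-mapping of a convex set of finite diameter $\Delta$ in a normed space. Let $z_{k+1}=(1-\alpha_k)z_k+\alpha_kT(z_k)$, with $z_0$ in this set and $\alpha_k\in(0,1)$. Then $\|z_k-T(z_k)\|\le\Delta\big(\pi\sum_{j<k}\alpha_j(1-\alpha_j)\big)^{-1/2}$ for $k\ge1$. \sq
\end{lemma}

An instance of \textsc{Pure-Circuit} consists of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. One must assign a value in $\{0,1,\bot\}$ to every node, subject to two rules.
\begin{itemize}
\item A NOR gate has two inputs. Its output is $1$ if both inputs are $0$, and is $0$ if some input is $1$.
\item A PURIFY gate has two outputs. At least one is in $\{0,1\}$, and both equal the input if the input is in $\{0,1\}$.
\end{itemize}
We draw an arc from each input of a gate to each of its outputs.

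\begin{lemma}[{\cite[Theorem~2.1 and Remark~2]{DFHM}}]\label{l:pc}
\textsc{Pure-Circuit} is PPAD-complete, even if every node lies on at most four arcs. \sq
\end{lemma}

\section*{Appendix B}
We begin with three inequalities. Let $x=x^{i\star}(z)$, $x'=x^{i\star}(z')$, $y\in\X^i$ and $\sigma\in\R^n$. Then
\begin{align}
J^i(y,z)-J^i(x,z)&\ge q_i\|y-x\|_Q^2,\label{e:grow}\\
q_i\|x-x'\|_Q^2&\le-(x-x')^\top C(z-z'),\label{e:sec}\\
J^i(x,\sigma)-J^i(y,\sigma)&\le-q_i\|x-y\|_Q^2+2(x-y)^\top C(\sigma-z)\le\beta^2\|\sigma-z\|_Q^2/q_i.\label{e:reg}
\end{align}
The first follows from the first-order optimality condition. Adding it to its counterpart for $z'$ gives the second. The third follows from the first because $J^i$ is affine in its second argument.

\subsection*{An extremal norm}
\begin{lemma}[Gain of a path]\label{l:path}
Let $\Pi_m$ be the maximum of $\prod_{j=1}^m|u_j^\top Cu_{j-1}|$ over $u_0,\dots,u_m\in\mathbb S$. Then $\gamma^m\le\Pi_m\le2\gamma^m$ for all $m\ge1$. In particular, $0<\beta\le2\gamma$. \sq
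\end{lemma}
\begin{IEEEproof}
After a change of coordinates, $Q=I_n$. Extend a cycle of length $l$ and geometric mean $\chi$ periodically. The products over its $l$ windows of $m$ consecutive factors multiply to $\chi^{lm}$, so one of them is at least $\chi^m$. This proves the lower bound.

For the upper bound, let $m\ge2$ and consider a path with nonzero product. Put $a:=C^\top u_1$ and $b:=Cu_{m-1}$. A unit vector $y$ bisecting the smaller angle between the lines $\R a$ and $\R b$ satisfies $|a^\top y|\,|b^\top y|\ge\|a\|\|b\|/2$. Replacing both $u_0$ and $u_m$ by $y$ gives a cycle and loses at most a factor $2$.

For $m=1$, split $C=C_s+C_a$ into symmetric and skew parts. Cycles of length one give $\|C_s\|\le\gamma$. If $C_a\ne0$, it acts on some plane as $\|C_a\|$ times a rotation by $\pi/2$. Choose an orthonormal basis $u,v$ of this plane with $u^\top C_sv=0$. Then $|u^\top Cv|=|v^\top Cu|=\|C_a\|$, so $\|C_a\|\le\gamma$. Hence $\Pi_1=\|C\|\le2\gamma$.
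\end{IEEEproof}

\begin{lemma}[Extremal norm]\label{l:norm}
There is a norm $p$ on $\R^n$ with $\|z\|_Q\le p(z)\le2\|z\|_Q$ such that, for all $x,z\in\R^n$ and $q>0$,
\[
q\|x\|_Q^2\le|x^\top Cz|\quad\Longrightarrow\quad p(x)\le(\gamma/q)\,p(z).
\]
\end{lemma}
\begin{IEEEproof}
Let $p:=\sup_{m\ge0}p_m$, where $p_0(z):=\|z\|_Q$ and
\[
p_m(z):=\gamma^{-m}\max_{u_1,\dots,u_m\in\mathbb S}|u_m^\top Cu_{m-1}|\cdots|u_2^\top Cu_1|\,|u_1^\top Cz| .
\]
Each $p_m$ is a seminorm, and Lemma~\ref{l:path} gives $p\le2\|\cdot\|_Q$. For $u\in\mathbb S$ we have $|u^\top Cz|\,p_m(u)\le\gamma\,p_{m+1}(z)$, hence $|u^\top Cz|\,p(u)\le\gamma\,p(z)$. If $x=tu$ with $t>0$ satisfies the hypothesis, then $t\le|u^\top Cz|/q$, and the claim follows.
\end{IEEEproof}

Put $\|\z\|_*:=\max_ip(z^i)$. Since $P^\nu$ is nonnegative and row stochastic, $\W$ is nonexpansive in this norm. By \eqref{e:sec} and Lemma~\ref{l:norm}, every game in $\G(q)$ satisfies
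\begin{equation}\label{e:lip}
\|\A(\z)-\A(\z')\|_*\le(\gamma/q)\|\z-\z'\|_*,\qquad\|\z\|_{\max}\le\|\z\|_*\le2\|\z\|_{\max}.
\end{equation}

\subsection*{Proof of Proposition~\ref{p:gain} (Bounds on the cyclic gain)}
Assume $Q=I_n$, so that $B=-C$. Given a cycle with nonzero product, we may traverse it twice and change signs so that all factors $u_j^\top Cu_{j-1}$ are positive. Their geometric mean is then at most their arithmetic mean.

1) Let $U$ be the $m\times m$ cyclic shift and $\boldsymbol u:=[u_1;\dots;u_m]$. The arithmetic mean is $\boldsymbol u^\top(U\otimes C)\boldsymbol u/\|\boldsymbol u\|^2$. The matrix $U\otimes C$ is unitarily similar to a direct sum of unimodular multiples of $C$, so $\gamma\le r(B)\le\beta$. The three lower bounds follow from the definition, from Lemma~\ref{l:norm} with $x=Bz$ and $q=1$, and from Lemma~\ref{l:path}. If $\gamma=\beta$, some unit $\xi$ has $|\xi^*B\xi|=\|B\|$. Equality in the Cauchy--Schwarz inequality makes $\xi$ an eigenvector, so $\rho(B)=\beta$. The converse follows from $\rho(B)\le\gamma$. For nonnegative $B$ and unit $\xi$, $|\xi^*B\xi|\le|\xi|^\top B|\xi|\le\gamma_{\rm o}$.

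2) Evaluate the quadratic form \eqref{e:lmi} at $[u_j;u_{j-1}]$ and sum over the cycle. The terms in $Z$ cancel, so the arithmetic mean is at most $q$.

3) By statement 1, $B=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$ has $\gamma=1/2=\beta/2$. Next, let $q=1$ and
\[
C=\frac{\sqrt3}4\begin{bmatrix}1&-3\\1&1\end{bmatrix},\qquad Z=\diag(\tfrac12,-\tfrac12),\qquad T:=(I+Z)^{-1}C=\frac{\sqrt3}6\begin{bmatrix}1&-3\\3&3\end{bmatrix}.
\]
We have $T^\top(I+Z)T=I-Z$, so the form \eqref{e:lmi} at $[u;v]$ equals $\|u-Tv\|_{I+Z}^2$. The matrix $T$ has determinant $1$ and trace $2/\sqrt3$, so its eigenvalues are unimodular. A unit eigenvector $\xi$ therefore has $\xi^*Z\xi=0$ and $|\xi^*C\xi|=1$. Thus $r(B)\ge1$.

Suppose that $u,Tu,T^2u$ were all unit vectors. From $u+T^2u=(2/\sqrt3)Tu$ we would get $u^\top Tu=(Tu)^\top T^2u=1/\sqrt3$. Then $T$ would preserve the Gram matrix of the basis $u,Tu$, although it is not orthogonal. By compactness, $\|u''-Tu'\|_{I+Z}^2+\|u'-Tu\|_{I+Z}^2\ge c$ for some $c>0$ and all unit $u,u',u''$. The summation in 2) now gives $\gamma\le1-c/4<r(B)$. \fin

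\subsection*{Proof of Theorem~\ref{t:suf} (Sufficiency)}
\subsubsection*{Proof of cases 1 and 2}
Case 1 follows from \eqref{e:lip} and the contraction principle. In case 2, $\A$ is nonexpansive in $\|\cdot\|_*$. For any fixed point $\bar\z$, it maps the ball with center $\bar\z$ and radius $\|\z_0-\bar\z\|_*$ into itself, and Lemma~\ref{l:csv} gives the stated bound. The residual thus tends to zero, and the bounded sequence $(\z_k)$ has a cluster point that is a fixed point. The $\|\cdot\|_*$-distance to any fixed point is nonincreasing, so the whole sequence converges.

\subsubsection*{A gap function}
Let $H:=\diag(q_i)\otimes Q$, $M:=-P^\nu\otimes C$, $c:=[c_1;\dots;c_N]$ and $h(y):=\frac12\|y\|_H^2+c^\top y$. For $\eta\in[0,1]$ define
\[
F_\eta(y):=\nabla h(y)-\eta My,\qquad V_\eta(y):=\max_{x\in\X}\Big\{F_\eta(y)^\top(y-x)-\tfrac12\|y-x\|_H^2\Big\}.
\]
The unique maximizer is $T_\eta(y):=\x^\star(\eta\W y)$. A point $\bar y\in\X$ is a fixed point of $T_\eta$ if and only if $F_\eta(\bar y)^\top(x-\bar y)\ge0$ for all $x\in\X$. For $y\in\X$ and $d:=T_\eta(y)-y$, optimality of the maximizer gives
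\begin{equation}\label{e:opt}
-F_\eta(y)^\top d\ge\|d\|_H^2,\qquad V_\eta(y)=-F_\eta(y)^\top d-\tfrac12\|d\|_H^2\ge\tfrac12\|d\|_H^2 .
\end{equation}
By Danskin's theorem, $\nabla V_\eta(y)=F_\eta(y)+\eta M^\top d$, which is Lipschitz in $y$ uniformly in $\eta$. Suppose that, for some $\epsilon\in(0,1/2]$,
\begin{equation}\label{e:mon}
\eta\,v^\top Mv\le(1-\epsilon)\|v\|_H^2\qquad\text{for all }v .
\end{equation}
Then $\nabla V_\eta(y)^\top d\le-V_\eta(y)+(\frac12-\epsilon)\|d\|_H^2\le-2\epsilon V_\eta(y)$. Using \eqref{e:opt} again, we find $\Lambda$, depending only on the game, such that
\begin{equation}\label{e:desc}
V_\eta(y+\alpha d)\le(1-2\epsilon\alpha+\Lambda\alpha^2)V_\eta(y),\qquad\alpha\in[0,1].
\end{equation}
Let $\bar y_\eta$ be a fixed point of $T_\eta$. By \eqref{e:mon}, $F_\eta(y)^\top(y-\bar y_\eta)\ge\epsilon\|y-\bar y_\eta\|_H^2$. Taking $x=y+\epsilon(\bar y_\eta-y)$ in the definition of $V_\eta$ yields
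\begin{equation}\label{e:err}
V_\eta(y)\ge\tfrac12\epsilon^2\|y-\bar y_\eta\|_H^2 .
\end{equation}
In particular, $\bar y_\eta$ is unique.

Now consider \eqref{e:it}. Choose $y_0\in\X$ and set
\[
y_{k+1}:=(1-\alpha_k)y_k+\alpha_k\x^\star(\z_k),\qquad e_k:=\eta_k^{-1}\z_k-\W y_k .
\]
Then $y_k\in\X$, $e_{k+1}=(1-\alpha_k)e_k$ and $\x^\star(\z_k)=T_{\eta_k}(y_k)+\mathcal O(\|e_k\|)$. The function $(\eta,y)\mapsto V_\eta(y)$ is Lipschitz on $[0,1]\times\X$. Write $v_k:=V_{\eta_k}(y_k)$. Whenever \eqref{e:mon} holds for $(\eta_k,\epsilon)$ and $\Lambda\alpha_k\le\epsilon$, inequality \eqref{e:desc} gives, with $K$ independent of $k$,
\begin{equation}\label{e:rec}
v_{k+1}\le(1-\epsilon\alpha_k)v_k+K\alpha_k\|e_k\|+K|\eta_{k+1}-\eta_k| .
\end{equation}

\subsubsection*{Proof of cases 3 and 4}
If $P=P^\top$, the symmetric part of $M$ is $-P^\nu\otimes(C+C^\top)/2$. The spectrum of $P^\nu$ lies in $[-1,1]$, and in $[0,1]$ for even $\nu$. Hence $v^\top Mv\le(\gamma_\nu/q)\|v\|_H^2$.

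In case 3, \eqref{e:mon} holds with $\eta=1$ and a fixed $\epsilon$. Since $e_k\to0$, $\alpha_k\to0$ and $\sum\alpha_k=\infty$, \eqref{e:rec} gives $v_k\to0$. By \eqref{e:err}, $y_k\to\bar y_1$, so $\z_k\to\W\bar y_1$. The fixed points of $\A$ are exactly the images under $\W$ of those of $T_1$, which proves case 3. This argument uses the network only through \eqref{e:mon}.

In case 4, \eqref{e:mon} holds for $(\eta_k,\epsilon_k)$. The error $e_k$ decays faster than any power of $k$, and $\eta_{k+1}-\eta_k=\mathcal O(\epsilon_k^6)$. Thus $v_{k+1}\le(1-\epsilon_k^3)v_k+K'\epsilon_k^6$ for large $k$. Also $\epsilon_k^3-\epsilon_{k+1}^3=\mathcal O(\epsilon_k^8)$, which is at most $\epsilon_k^6/2$ for large $k$. Induction gives $v_k\le K''\epsilon_k^3$ for a sufficiently large $K''\ge2K'$. By \eqref{e:err}, $\|y_k-\bar y_{\eta_k}\|_H^2=\mathcal O(\epsilon_k)$.

It remains to show that $\bar y_\eta$ converges as $\eta\uparrow1$. Its cluster points are fixed points of $T_1$; let $x$ be one of them. Monotonicity of $F_1$ gives $F_1(\bar y_\eta)^\top(x-\bar y_\eta)\le F_1(x)^\top(x-\bar y_\eta)\le0$, whereas $F_\eta(\bar y_\eta)^\top(x-\bar y_\eta)\ge0$. Since $F_\eta=\eta F_1+(1-\eta)\nabla h$, we get $\nabla h(\bar y_\eta)^\top(x-\bar y_\eta)\ge0$, that is,
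\[
h(x)\ge h(\bar y_\eta)+\tfrac12\|x-\bar y_\eta\|_H^2 .
\]
Any two cluster points therefore satisfy $h(x)\ge h(x')+\frac12\|x-x'\|_H^2$. Exchanging $x$ and $x'$ shows that they coincide. Hence $\z_k\to\W x$, a fixed point of $\A$. \fin

\subsection*{Segment agents}
All lower bounds use the following elements. For $u\ne0$ put
\[
g(u,y):=-\frac{u^\top Cy}{q\|u\|_Q^2}.
\]
A \textit{segment agent} has a direction $u_i\ne0$, a compact interval $I_i$, a factor $\theta_i\in(0,1]$ and a bias $b_i$. Its data are $\X^i=\{tu_i\mid t\in I_i\}$, $q_i=q/\theta_i$ and $c_i=-q_ib_iQu_i$, so that
$x^{i\star}(z)=\Proj_{I_i}(b_i+\theta_ig(u_i,z))\,u_i$.
Unless stated otherwise, $\theta_i=1$ and $b_i=0$. All other agents are \textit{idle}, with $\X^i=\{0\}$, $q_i=q$ and $c_i=0$. Writing $x^i=t_iu_i$ and summing over segment agents, we obtain from \eqref{e:grow}
\begin{equation}\label{e:seg}
\Big|t_i-\Proj_{I_i}\Big(b_i+\theta_i\sum_jP^\nu_{ij}\,g(u_i,u_j)\,t_j\Big)\Big|\le\frac{\sqrt{\E(\x)/q}}{\|u_i\|_Q}.
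\end{equation}

\textit{Rescaling.} We have $g(\lambda u,\lambda'y)=(\lambda'/\lambda)g(u,y)$. By rescaling the directions, nonzero numbers $g(u_j,u_{j-1})$ along a cycle can thus be replaced by any numbers with the same product. If $q<\gamma$, some cycle has product greater than $1$; we traverse it twice if needed to fix the sign.

\textit{Lifting.} Given a game with network $W$ and one communication round, define $P$ with $\nu\times\nu$ blocks by $P_{l,l+1}=I$ for $l<\nu$, $P_{\nu,1}=W$, and zero elsewhere. Then $P^\nu=I_\nu\otimes W$, so we obtain $\nu$ independent copies of the game. If $W$ is doubly stochastic, so is $P$. If $W$ is a directed ring, so is $P$, and distances within a copy are multiplied by $\nu$. It therefore suffices to give the directed constructions for $\nu=1$.

\subsection*{Proof of Theorem~\ref{t:nec}, statement 1 (Directed rings)}
Repeat a cycle an even number of times and rescale it. We obtain directions $u_j$, indexed modulo $2m$ with $m\ge2$, such that $g(u_j,u_{j-1})=\chi$ for all $j$ and $\chi\cos(\pi/m)>1$. Let agent $j$ have direction $u_j$ and interval $[-1,1]$, and let $P_{j,j-1}=1$. Start from $z_0^{j+1}=u_j$ for $1\le j\le m$ and $z_0^{j+1}=-u_j$ otherwise. Then $z_k^{j+1}=\eta_ka_k^ju_j$, where
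\[
a_{k+1}^j=(1-\alpha_k)a_k^j+\alpha_k\Proj_{[-1,1]}(\eta_k\chi a_k^{j-1}).
\]
As for cyclic feedback systems \cite{MS}, we keep track of sign changes. Let $\mathcal K$ be the set of nonzero $a$ with $a^{l+m}=-a^l$ for all $l$ and $a^j,\dots,a^{j+m-1}\ge0$ for some $j$. Then $a_0\in\mathcal K$.

The set $\mathcal K$ is invariant. Indeed, the update $a'$ of $a\in\mathcal K$ is antiperiodic, its entries $j+1,\dots,j+m-1$ are nonnegative, and so is one of its entries $j$, $j+m$. If $a^l>0$ for some $j\le l\le j+m-2$, then entry $l+1$ of $a'$ is positive. Otherwise $a^{j+m-1}>0=a^{j+m}$, and entry $j+m$ of $a'$ is positive.

At a fixed point all the $a^j$ have the same sign, so by antiperiodicity convergence to a fixed point would force $a_k\to0$. Put $\hat a:=\sum_{l=1}^{2m}a^le^{\mathrm i\pi l/m}$. On $\mathcal K$ we have $\hat a=2\sum_{l=j}^{j+m-1}a^le^{\mathrm i\pi l/m}\ne0$, because these $m$ phases lie in an open half-plane. If $a_k\to0$, the projections are eventually inactive and
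\[
\hat a_{k+1}=(1-\alpha_k+\alpha_k\eta_k\chi e^{\mathrm i\pi/m})\,\hat a_k .
\]
For large $k$ the multiplier has real part at least $1$. This contradicts $\hat a_k\to0$. \fin

\subsection*{Proof of Theorem~\ref{t:loc} (Optimal rates)}
\textit{Upper bounds.} Start from $\z_0=0$ and output $\x^\star(\z_k)$. By \eqref{e:reg} and $\beta\le2\gamma$, the regret is at most $4q\kappa^2\|\z_k-\A(\z_k)\|_*^2$. Note that $\|\A(\z)\|_*\le2$ for all $\z$. For $\kappa<1$, \eqref{e:lip} bounds the residual of $\Phi^{\rm PB}$ by $2\kappa^k$.

For $\kappa=1$, take $\alpha_k\equiv1$ and $\eta_k=(k+1)/(k+3)$. Then $\Delta_k:=\|\z_{k+1}-\z_k\|_*$ satisfies $\Delta_0\le1$ and $\Delta_k\le\eta_k\Delta_{k-1}+2(\eta_{k+1}-\eta_k)$. Since $(k+1)(k+4)+(k+3)\le(k+3)^2$, induction gives $\Delta_k\le4/(k+4)$. The residual is at most $\Delta_k+2(1-\eta_{k+1})\le8/(k+4)$.

\textit{Lower bounds.} Let $m:=k+1$ and choose $u_0,\dots,u_m\in\mathbb S$ attaining $\Pi_m$, with signs such that all $g(u_j,u_{j-1})$ are positive. Put $s_j:=\kappa^{-j}\prod_{l=1}^jg(u_l,u_{l-1})$. Lemma~\ref{l:path} gives $s_j\le2$, $s_m\ge1$ and $s_m/s_j\le2$, so $s_j\in[1/2,2]$. The directions $\tilde u_j:=s_ju_j/2$ have $Q$-norm in $[1/4,1]$ and satisfy $g(\tilde u_j,\tilde u_{j-1})=\kappa$.

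Take a ring of $2m$ agents with $P_{j,j-1}=1$. Agents $0,\dots,m$ have directions $\tilde u_j$, and the others are idle. Agents $1,\dots,m$ have interval $[-1,1]$, and agent $0$ has interval $\{1\}$ or $\{-1\}$. After lifting, agents $0$ and $m$ are at distance $m\nu>k\nu$, so agent $m$ gives the same output in both games. In one of them $t_0t_m\le0$; by symmetry, assume $t_0=1$ and $t_m\le0$. With $\xi:=4\sqrt{\E(\x)/q}$, \eqref{e:seg} gives
\[
t_j\ge\Proj_{[-1,1]}(\kappa t_{j-1})-\xi .
\]
If $\kappa\le1$, then $0\ge\kappa^m-\xi\sum_{j<m}\kappa^j$, which gives the first two lower bounds. If $\kappa>1$ and $\xi\le1-1/\kappa$, induction gives $t_j\ge1/\kappa$ for all $j$, a contradiction. \fin

\subsection*{Simulation of threshold conditions}
A \textit{threshold system} is a finite digraph without loops in which each node has one or two incoming arcs and lies on at most four arcs. Each node $w$ carries a function $\ell_w(t)=o_w+s_w\sum_{v\to w}t_v$, with $o_w\in\mathbb Q$ and $s_w\in\{-1,1\}$.

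\begin{lemma}[Simulation]\label{l:sim}
Assume (a) or (b) of Theorem~\ref{t:ppad}, with real $Q,C,q$. There are $K,\tau>0$, depending only on $(Q,C,q,\nu)$, with the following property. For every threshold system there is a game of segment and idle agents, with a network as in Theorem~\ref{t:ppad}, that has for each node $w$ an agent with coordinate $t_w\in[0,1]$ and a number $\tau_w\ge\tau$ such that
\begin{equation}\label{e:sim}
\big|t_w-\Proj_{[0,1]}(t_w+\tau_w\ell_w(t))\big|\le K\sqrt{\E(\x)}\qquad\text{for all }\x\in\X .
\end{equation}
For rational $Q,C,q$, the game is rational and can be constructed in polynomial time. \sq
\end{lemma}
\begin{IEEEproof}
Each node becomes a \textit{cell}, a feedback loop of agents with interval $[0,1]$ in which every coefficient in \eqref{e:seg} equals $1$. One of these agents, the \textit{head}, has direction $u$ and coordinate $t_w$. Each arc $v\to w$ becomes a \textit{link}, a chain of $l\le4$ agents from head $v$ to head $w$. They have interval $[-1,1]$, a small common factor $\theta$, and directions $y_1,\dots,y_l$ that depend only on $s_w$. We choose the directions so that
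\[
\psi:=g(u,y_l)\,g(y_l,y_{l-1})\cdots g(y_2,y_1)\,g(y_1,u)
\]
is nonzero and has sign $s_w$.

\textit{Step 1: Two tools.} Let $\rank C\ge2$, $Ca\ne0$ and $C^\top a'\ne0$. Then $g(a',y')g(y',y)g(y,a)$ takes both signs as $y,y'$ vary. To see this, choose $y$ outside the two proper subspaces $\{y\mid y^\top Ca=0\}$ and $\{y\mid Cy\in\R\,C^\top a'\}$. The vectors $Cy$ and $C^\top a'$ are then independent, so their inner products with $y'$ can be prescribed.

Next, a nonnegative matrix $G$ with row and column sums at most $1$ has the doubly stochastic completion
\[
\hat G:=\begin{bmatrix}G&I-\diag(G\one)\\I-\diag(G^\top\one)&G^\top\end{bmatrix}.
\]
It is symmetric if $G$ is, and has zero diagonal if $G$ does. We call the second copy of a vertex its \textit{twin}. Below, $\delta\in(0,1/4)$ is a small rational number and $\omega:=1-4\delta$.

\textit{Step 2: Construction in case (a).} Choose a cycle $u_1,\dots,u_m$ with $m\ge2$, and $\delta$, such that $\prod_j\omega g(u_j,u_{j-1})>1$. Rescale so that $\omega g(u_j,u_{j-1})=1$ for $2\le j\le m$. A cell is a directed cycle with these directions and weights $\omega$. Its head has direction $u:=u_1$ and factor $\theta_w:=1/(\omega g(u_1,u_m))<1$.

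Both $Cu$ and $C^\top u$ are nonzero. If $\rank C\ge2$, Step 1 gives links of either sign with $l=2$. Otherwise $C=-ab^\top$, where $b$ is not a positive multiple of $a$. Choose $y$ with $(a^\top y)(b^\top y)<0$. The links $(y)$ and $(y,y)$ then have nonzero products $\psi$ of opposite signs. Each link is a directed path with weights $\delta':=\delta$. The resulting matrix $G$ has row and column sums at most $1$. We use $\hat G$, with idle twins, and lift it.

\textit{Step 3: Construction in case (b).} Choose $u$ with $|g(u,u)|>1$, and with $g(u,u)>1$ if $\nu$ is even. This is an open condition, so we may also require $Cu\ne C^\top u$. These two vectors have the same nonzero inner product with $u$, and are therefore independent. Since $\ker C$ and $\ker C^\top$ have codimension at least two, there are $y_1,y_4$ with
\begin{equation}\label{e:iso}
g(u,y_1)=0,\quad g(y_1,u)\ne0,\quad Cy_1\ne0;\qquad g(y_4,u)=0,\quad g(u,y_4)\ne0,\quad C^\top y_4\ne0 .
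\end{equation}
Indeed, each is chosen in a hyperplane, outside two proper subspaces of that hyperplane. Step 1 provides $y_2,y_3$ for either sign of $\psi$. By the equalities in \eqref{e:iso}, a link does not influence its source head and is not influenced by its target head.

Replace each arc by an undirected path of length $5\nu$, with the four link agents at positions $\nu,2\nu,3\nu,4\nu$. Let $G$ be $\delta$ times the adjacency matrix of this graph, where $\omega^\nu|g(u,u)|>1$, and let $P:=\hat G$. For even $\nu$, a cell is its head alone. For odd $\nu$, it consists of the head and its twin, which has direction $\operatorname{sign}(g(u,u))\,u$. All remaining agents are idle. The nonzero entries of $P^\nu$ between segment agents are as follows:
\begin{itemize}
\item $\delta':=\delta^\nu$ between consecutive segment agents on a path, including its heads;
\item $\omega_w\ge\omega^\nu$ between head $w$ and its twin (odd $\nu$) or itself (even $\nu$), depending only on the degree of $w$;
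\item for even $\nu$, a diagonal entry common to all link agents.
\end{itemize}
All other pairs of distinct segment agents are at distance greater than $\nu$. For odd $\nu$ the whole diagonal of $P^\nu$ vanishes. Indeed, a closed walk changes copy an even number of times, and the graph of $G$ has no cycle of length at most $\nu$. We give the agents of cell $w$ the factor $\theta_w:=1/(\omega_w|g(u,u)|)<1$.

\textit{Step 4: Analysis.} Let $\boldsymbol t\in[-1,1]^l$ be the coordinates of the link $v\to w$, and let $\mathbf e_1$ be the first unit vector. In both cases, the arguments of the projections in \eqref{e:seg} for this link form the vector
\[
\theta\big(L\boldsymbol t+\delta'g(y_1,u)\,t_v\,\mathbf e_1\big),
\]
where $L$ is tridiagonal and $L_{j+1,j}=\delta'g(y_{j+1},y_j)$. Fix any rational $\theta\in(0,1]$ such that $\theta\|L\|_\infty\le1/2$ and $\theta\delta'|g(y_1,u)|\le1/2$ for both types of link. The projections are then inactive, $\|(I-\theta L)^{-1}\|_\infty\le2$ and $\det(I-\theta L)>0$. By Cramer's rule,
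\[
[(I-\theta L)^{-1}]_{l1}=\frac{\prod_{j<l}\theta L_{j+1,j}}{\det(I-\theta L)} .
\]
Hence the link contributes $s_w\tau_wt_v+\mathcal O(\sqrt{\E(\x)})$ to the argument of head $w$, where
\[
\tau_w:=\frac{\theta_w\,\theta^l\,(\delta')^{l+1}|\psi|}{\det(I-\theta L)}>0 .
\]
This number is the same for all links entering $w$. Give head $w$ the bias $\tau_wo_w$. By \eqref{e:seg}, all coordinates in its cell equal $t_w+\mathcal O(\sqrt{\E(\x)})$, and \eqref{e:seg} for the head becomes \eqref{e:sim}.

The directions, weights and factors range over a finite set independent of the threshold system, so $K$ and $\tau$ are uniform. For rational $Q,C,q$ they can all be taken rational, since they are obtained from strict inequalities, rational linear equations and rational operations. The number of agents is linear in the number of nodes.
\end{IEEEproof}

\subsection*{Proof of Theorem~\ref{t:ppad} (Hardness below the thresholds)}
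Take an instance as in Lemma~\ref{l:pc}. For a NOR gate with inputs $v,v'$ and output $w$, set $\ell_w=\frac12-t_v-t_{v'}$. For a PURIFY gate with input $v$ and outputs $w,w'$, set $\ell_w=t_v-\frac14$ and $\ell_{w'}=t_v-\frac34$. Apply Lemma~\ref{l:sim} and fix $\varepsilon>0$ with $K\sqrt\varepsilon<\min\{\tau,1\}/8$.

Let $\E(\x)\le\varepsilon$. If $\ell_w(t)\ge1/8$, the left side of \eqref{e:sim} is at least $\min\{1-t_w,\tau/8\}$, so $t_w\ge7/8$. Likewise, $\ell_w(t)\le-1/8$ implies $t_w\le1/8$. Decode $t_w\le1/8$ as $0$, $t_w\ge7/8$ as $1$, and other values as $\bot$.

At a NOR gate, two inputs $0$ give $\ell_w\ge1/4$, and one input $1$ gives $\ell_w\le-3/8$. At a PURIFY gate, input $0$ makes both functions at most $-1/8$, and input $1$ makes both at least $1/8$. For any input, either $\ell_w\ge1/4$ or $\ell_{w'}\le-1/4$. All gates are therefore satisfied. \fin

\subsection*{Proof of Theorem~\ref{t:nec}, statement 2 (Symmetric networks)}
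Apply case (b) of Lemma~\ref{l:sim} to a directed triangle with $\ell_w=\frac12-t_{w-1}$. At zero regret, $t_{w-1}>1/2$ forces $t_w=0$, and $t_{w-1}<1/2$ forces $t_w=1$. As the cycle is odd, all $t_w$ equal $1/2$, and this determines the other coordinates. So $\A$ has a unique fixed point $\bar\z$. There, the arguments of all projections are interior to their intervals, and $\A$ is affine near $\bar\z$.

Every nonzero eigenvalue of the matrix $[\theta_iP^\nu_{ij}g(u_i,u_j)]$ is an eigenvalue of the derivative of $\A$ at $\bar\z$, since the two are products of the same two factors in opposite orders. Let $\zeta:=e^{2\pi\mathrm i/3}$, and let $m\in\{1,2\}$ be the size of a cell. We seek an eigenvector with head coordinates $\zeta^{-w}$ and eigenvalue $\mu$ near $1$. Eliminating the twins and the links as in Step 4 leaves the single equation
\[
\mu-\mu^{1-m}=-\frac{\zeta c\,\theta^4}{\det(\mu I-\theta L)},\qquad c:=\theta_w(\delta')^5|\psi|>0 .
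\]
By the implicit function theorem, it has a solution $\mu=1-\zeta c\,\theta^4(1+o(1))/m$ as $\theta\to0$. Since $\operatorname{Re}\zeta<0$, we can fix $\theta$ so small that $\operatorname{Re}\mu>1$. Let $\varphi$ be a corresponding left eigenvector of the derivative of $\A$.

In the variable $\boldsymbol s_k:=\z_k/\eta_k$, step $k$ is the mapping $\Psi_k(\boldsymbol s):=(1-\alpha_k)\boldsymbol s+\alpha_k\A(\eta_k\boldsymbol s)$. It is onto by Brouwer's theorem, because $\alpha_k<1$ and $\A$ is bounded. It is a homeomorphism for all $k$ from some $k_0$ on, because $\alpha_k\to0$ and $\A$ is Lipschitz.

Suppose that all trajectories converge to $\bar\z$. By surjectivity, so do all trajectories started at time $k_0$. Any two of them satisfy, for large $k$,
\[
\varphi(\boldsymbol s_{k+1}-\boldsymbol s'_{k+1})=(1-\alpha_k+\alpha_k\eta_k\mu)\,\varphi(\boldsymbol s_k-\boldsymbol s'_k).
\]
The multiplier eventually has modulus at least $1$, so $\varphi(\boldsymbol s_k-\boldsymbol s'_k)=0$ for all large $k$. Fix the trajectory $(\boldsymbol s'_k)$. Then $\R^{Nn}$ is covered by the preimages of the proper affine subspaces $\{\boldsymbol s\mid\varphi(\boldsymbol s-\boldsymbol s'_k)=0\}$ under the homeomorphisms $\Psi_{k-1}\circ\dots\circ\Psi_{k_0}$. These are countably many closed nowhere dense sets, which contradicts Baire's theorem. \fin

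\subsection*{Proof of Proposition~\ref{p:exc} (Exceptional couplings)}
1) The response $x^{i\star}(z)$ depends continuously on $b^\top z$ alone, and by \eqref{e:sec}, $b^\top x^{i\star}(z)$ is nondecreasing in $b^\top z$. By induction, each bounded sequence $(b^\top z_k^i)_k$ is nondecreasing. Hence $\x^\star(\z_k)$ converges, and $\z_k$ converges to a fixed point. The increments of these $N$ sequences sum to $\mathcal O(N)$, so in one of the first $k$ steps all increments are $\mathcal O(N/k)$. By the first inequality in \eqref{e:reg}, the regret at that step is $\mathcal O(N^2/k^2)$.

2) We use the notation from the proof of Theorem~\ref{t:suf}, with $d_k:=T_1(y_k)-y_k$. Now $M=M^\top$, so $F_1$ is the gradient of $U(y):=h(y)-\frac12y^\top My$. By \eqref{e:opt}, for large $k$,
\[
U(y_{k+1})\le U(y_k)-\tfrac12\alpha_k\|d_k\|_H^2+K\alpha_k\|e_k\| .
\]
Since $\alpha_k\|e_k\|=\|e_k\|-\|e_{k+1}\|$ is summable, so is $\alpha_k\|d_k\|^2$, and $\liminf\|d_k\|=0$. Moreover $\|d_{k+1}-d_k\|\le K'\alpha_k$. For $a>0$, each passage of $\|d_k\|$ from above $2a$ to below $a$ thus adds at least $a^3/K'$ to $\sum\alpha_k\|d_k\|^2$. Hence $d_k\to0$, and $\z_k-\A(\z_k)=e_k+\W(y_k-\x^\star(\z_k))\to0$. As $(\z_k)$ is bounded, the claim follows. \fin

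\subsection*{Proof of Corollary~\ref{c:mf} (Mean field control)}
Writing $P^\nu=\frac1N\one\one^\top+E_\nu$ gives $v^\top Mv\le q^{-1}(\gamma_{\rm e}+\beta\|E_\nu\|)\|v\|_H^2$. So \eqref{e:mon} holds with $\eta=1$, and the proof of case 3 gives convergence to a fixed point $\bar\z$. Let $\bar x^i:=x^{i\star}(\bar z^i)$ and $\bar\sigma:=\frac1N\sum_j\bar x^j$, so that $\|\bar\sigma-\bar z^i\|_Q\le D\|E_\nu\|_\infty$. Suppose that agent $i$ deviates to $y\in\X^i$, and put $s:=\|y-\bar x^i\|_Q$. By \eqref{e:reg}, its gain is
\[
J^i(\bar x^i,\bar\sigma)-J^i(y,\bar\sigma)-\tfrac2Ny^\top C(y-\bar x^i)\le-qs^2+2\beta D\big(\|E_\nu\|_\infty+\tfrac1N\big)s\le\varepsilon .
\]
\fin

\end{document}
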